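# A conditional $(nr)^{1-o(1)}$ lower bound for counting distinct Subset-sum solutions

Claude

*Autonomous unpublished manuscript*

### – and for other knapsack problems with bounded coefficients

**Abstract**

For $n$ items with coefficients at most $r$, Pisinger's balancing technique solves the Subset-sum Problem and the Multiple-choice Subset-sum Problem in time $O(nr)$, and the 0-1 Knapsack Problem in time $O(nr^2)$. The first and last of these bounds have since been improved substantially. We show how far such improvements can go if the solutions also have to be counted.

Assume that the solutions of a subset-sum equation with $m$ items and right-hand side $t$ cannot be counted in time $t^{1-\varepsilon}m^{O(1)}$. Then, for every relation $n=r^\gamma$, time $(nr)^{1-o(1)}$ is needed to count the distinct solutions of the Subset-sum Problem, where equal items are not told apart. The assumption is also necessary for this statement. It gives the same bound for counting the solutions of the Multiple-choice Subset-sum Problem. A stronger assumption is that polynomials of degree $v/\log^2v$ cannot be maximized over $\{0,1\}^v$ in time $2^{(1-\varepsilon)v}$. Under it, counting the distinct 0-1 Knapsack solutions of given weight and profit needs time $(nr)^{2-o(1)}$. All three bounds hold for counting modulo a prime, where they are attained up to logarithmic factors.

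**Keywords:** Knapsack Problem, Counting, Lower Bounds.

## 1 Introduction

The Subset-sum Problem (SSP) with positive integer weights $w_j\le r$ and capacity $c$ is

$$\text{maximize}\ \sum_{j=1}^n w_jx_j\quad\text{subject to}\quad\sum_{j=1}^n w_jx_j\le c,\quad x_j\in\{0,1\}. \tag{1}$$

In the 0-1 Knapsack Problem (KP) the objective is $\sum p_jx_j$, with profits $p_j\le r$. The Bounded Knapsack Problem (BKP) has $n$ item types with up to $r$ copies of each. In the Multiple-choice Subset-sum Problem (MCSSP) the $n$ weights are nonnegative and divided into classes, and one weight is chosen from each class.

Bellman's recursion [3] solves SSP in time $O(nc)$, which may be as large as $n^2r$. Pisinger [11] showed that only weight sums within distance $r$ of the capacity are needed. He obtained the bounds $O(nr)$ for SSP and MCSSP, $O(nr^2)$ for KP, and $O(nr^3)$ for BKP. Recently Jin and Mao [9] and Chen, Mao and Zhang [5] solved SSP in time almost linear in $n+r$. KP and BKP can now be solved in time $\tilde O(n+r^{1.84})$, see Zhou [15]. For these three problems, therefore, no lower bound can match Pisinger's as long as one optimal solution is all that is wanted.

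We turn to the nearest question, which is to count the solutions. When time is measured by the capacity, counting costs nothing extra: Jin and Wu [10] count the solutions of SSP modulo a prime in time $\tilde O(n+c)$. We show that the parameter $r$ behaves differently. The reference point is the following problem.

**Basic problem.** Given positive integers $y_1,\dots,y_m\le t$, find the number $N^*$ of vectors $x\in\{0,1\}^m$ with $\sum y_jx_j=t$.

**Assumption A.** For no $s<1$ can the basic problem be solved in time $t^sm^{O(1)}$.

Assumption A says that Bellman's linear dependence on the capacity is optimal for counting. It grants any polynomial in the number of items for free, and yet we derive from it a lower bound of the product form $nr$. The reductions themselves are unconditional. For instance, counting distinct SSP solutions in time almost linear in $n+r$ would solve the basic problem in time $t^{1/2+\varepsilon}m^{O(1)}$.

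The closest earlier result is due to Abboud, Bringmann, Hermelin and Shabtay [1]. They derived the bound $c^{1-o(1)}$ for SSP, and hence $r^{1-o(1)}$, from the Strong Exponential Time Hypothesis (SETH). We know of no earlier bound that is superlinear in $n+r$ for counting the solutions of SSP or MCSSP. Moreover, SETH and its counting version were refuted in 2026 [16, 17], so neither is used here. Instead we prove that Assumption A follows from an Assumption B on maximizing polynomials of almost linear degree. To our knowledge both assumptions are open.

Section 2 defines the counting problems and shows that the weights of the basic problem may be taken to have only small prime factors. Section 3 gives the bound for SSP. Section 4 introduces Assumption B and uses it to show that counting for KP is quadratic in $n$. MCSSP and BKP are treated in Section 5.

## 2 Counting problems and smooth instances

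Algorithms may be randomized with bounded error. An instance has *size* $(n,r)$ if it has at most $n$ items and all weights and profits are at most $r$.

**Definition 1** In each of the following problems we are given an instance of size $(n,r)$ and a prime $q$ with $nr<q\le 2nr$. The stated number is to be returned modulo $q$.

- **#SSP:** the number $N(c)$ of distinct submultisets of $\{w_1,\dots,w_n\}$ with sum $c$.
- **#KP:** the number of distinct submultisets of the pairs $(w_j,p_j)$ with weight sum $c$ and a given profit sum.
- **#MCSSP:** the number of ways to choose one weight from each class so that the sum is $c$. The weights within a class are distinct.

Thus in #SSP and #KP, exchanging two equal items does not give a new solution. A lower bound for these problems also holds for exact counting. It holds for counting under inequalities too, since equalities are recovered by taking differences.

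In our reductions we need exact counts. A count known to have at most $b$ bits is recovered from $b$ different primes $q$ by Chinese remaindering, and $b$ will always be far below the number of available primes.

**Proposition 1** #SSP and #MCSSP can be solved in time $\tilde O(nr)$, and #KP in time $\tilde O(n^2r^2)$.

**Proof** If the weight $w$ occurs $u_w$ times, then

$$\sum_c N(c)X^c=\prod_w\frac{1-X^{(u_w+1)w}}{1-X^w}. \tag{2}$$

The factors are polynomials whose degrees add up to at most $nr$. Multiplying them in a binary tree by FFT takes time $\tilde O(nr)$ per level. For #MCSSP there is one factor for each class. For #KP the factors are bivariate, and the product has degree at most $nr$ in each variable. □

The following convention is used in Sections 2, 3 and 5. Fix $0<\delta<1$ and put $H=t^\delta$. A quantity is called *small* if it is at most $(m\log t)^{O(1)}$. If $m>t^\eta$ for a constant $\eta>0$, then Bellman's recursion solves the basic problem in time $m^{O(1)}$. We may therefore assume that $t$ is large and that $m\le t^\eta$, with $\eta$ chosen such that every small quantity below is at most $t^{\delta/2}$.

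An integer is *smooth* if all its prime factors are at most $H$. We now make all weights smooth at once, using the pairwise independent hash functions of Carter and Wegman [4].

**Proposition 2** From an instance of the basic problem we can compute, in expected time $t^{O(\delta)}$, integers $z_1,\dots,z_m$ and a set $T$ of small cardinality such that

1. each $z_j$ is smooth, $z_j>t$, and $z_j/t$ is small;
2. $\gcd(z_i,z_j)<H$ for $i\ne j$;
3. $N^*=\sum_{c\in T}\big|[X^c]\prod_j(1-X^{z_j})\big|$.

**Proof** By Dickman's theorem [7], for each fixed $\beta>0$ a positive proportion of the integers in $[Y,2Y)$ have no prime factor above $Y^\beta$, when $Y$ is large. Taking $\beta=\delta/2$, we get a constant $\rho>0$ such that at least a fraction $\rho$ of $[Y,2Y)$ is smooth whenever $t\le Y\le t^2$.

Put $E=\lceil 8m/\rho\rceil$ and $B=m^2E$, and find a prime $P$ with $B(mt+1)\le P\le 2B(mt+1)$. Choose $a\in\{m,\dots,2m-1\}$ at random and let $I=[aP,(a+1)P)$. These intervals partition $[mP,2mP)$. Hence, with probability at least $\rho/2$, at least a fraction $\rho/2$ of $I$ is smooth. Assume that this is the case.

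Choose $\lambda,\mu\in\mathbb Z_P$ uniformly. For each item $j$ and each integer $e$ with $(j-1)E\le e<jE$, define the *candidate* $z(j,e)$ as the element of $I$ satisfying

$$z(j,e)\equiv\lambda(By_j+e)+\mu \pmod P .$$

The numbers $By_j+e$ are distinct and below $P$, so the candidates are uniform on $I$ and pairwise independent. By Chebyshev's inequality, item $j$ has no smooth candidate with probability at most $2/(\rho E)\le 1/(4m)$. Two given candidates have a common divisor $d\ge H$ with probability at most

$$\sum_{H\le d<2mP}\Big(\frac1d+\frac1P\Big)^2\le\frac4H+\frac{4m}P .$$

The number of pairs of candidates is small, so with probability $1-o(1)$ no pair has such a divisor and $\lambda\ne0$.

Altogether, with probability at least $\rho/4$ we have $\lambda\neq0$ and can select candidates $z_j=z(j,e_j)$ satisfying 1 and 2. This is checked by trial division and Euclid's algorithm, and we repeat until it happens. Let $T$ be the set of numbers

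$$\kappa aP+iP+\big((\lambda(Bt+e)+\kappa\mu)\bmod P\big),\qquad 1\le\kappa\le m,\quad 0\le i<m,\quad 0\le e<B .$$

For a subset $S$ write $z(S)$, $y(S)$ and $e(S)$ for the corresponding sums. Since $a\ge m$, we have $|S|=\lfloor z(S)/(aP)\rfloor$. Suppose that $z(S)$ is the element of $T$ given by $\kappa,i,e$. Then $|S|=\kappa$, and so $By(S)+e(S)\equiv Bt+e \pmod P$. Both sides are below $P$, and $e(S)<B$, so $y(S)=t$. Conversely, if $y(S)=t$ then $z(S)\in T$, with $\kappa=|S|$ and $e=e(S)$.

Finally, all subsets with the same sum $z(S)$ have the same cardinality. They therefore contribute with the same sign to $\prod_j(1-X^{z_j})$, which proves 3. □

## 3 A lower bound for the Subset-sum Problem

Let $d_0<d_1<\dots<d_{\ell+1}$ be integers, each dividing the next. For $i=0,\dots,\ell$ take $d_{i+1}/d_i-1$ items of weight $d_i$. We call these items a *chain*. For a chain the product (2) telescopes:

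$$\prod_{i=0}^{\ell}\frac{1-X^{d_{i+1}}}{1-X^{d_i}}=\frac{1-X^{d_{\ell+1}}}{1-X^{d_0}}. \tag{3}$$

For example, two items of weight 2 and 59 items of weight 6 give $(1-X^{360})/(1-X^2)$. The numerator acts as a single item of weight 360, although no weight exceeds 6. The denominator has low degree and can be removed by a few queries. The observation that the corners of a box can encode a subset-sum instance goes back to Dyer and Frieze [8].

**Proposition 3** Let $\gamma>0$ and $\gamma/(1+\gamma)\le s<1$. Suppose that #SSP can be solved in time $O((nr)^s)$ for the sizes $(n,r)$ with $n=r^\gamma$. Then, for every $\varepsilon>0$, the basic problem can be solved in time $t^{s+\varepsilon}m^{O(1)}$.

The lower limit on $s$ only says that the running time is at least $n$.

**Proof** Put $R=t^{1/(1+\gamma)}$, take $\delta$ so small that $H^2\le R$ and $RH\le t$, and apply Proposition 2.

For each $j$, multiply the prime factors of $z_j$ together one at a time. Let $d_0$ be the first partial product that is at least $H$. Let $d_1,\dots,d_\ell$ be the following partial products, ending with the first that is at least $R$. Since $z_j$ is smooth, we have $d_0<H^2$ and $d_\ell<RH<z_j$. Put $d_{\ell+1}=z_j$, form the chain, and write $f_j$ for its first weight $d_0$.

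Our instance is the union of the $m$ chains. Every weight in chain $j$ is a divisor of $z_j$ and is at least $H$. By part 2 of Proposition 2, no weight occurs in two chains. Hence (2) and (3) give

$$\prod_j(1-X^{z_j})=\prod_j(1-X^{f_j})\cdot\sum_cN(c)X^c. \tag{4}$$

The first factor on the right has degree below $mH^2$ and can be expanded directly. By (4) and part 3 of Proposition 2, $N^*$ is determined by at most $|T|mH^2=t^{O(\delta)}$ values $N(c)$. Each of them is at most $\prod_jz_j$, so it has a small number of bits. Thus $t^{O(\delta)}$ calls to the assumed algorithm suffice, including repetitions to reduce the error probability.

All weights are below $RH$. Chain $j$ has at most $H\log_2z_j+z_j/R$ items. As $H\le t/R=R^\gamma$, there are at most $t^\delta R^\gamma$ items in all. The instance therefore has size $(r^\gamma,r)$ for

$$r=\big\lceil t^{1/(1+\gamma)+\delta(1+1/\gamma)}\big\rceil. \tag{5}$$

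Writing it down and making one call takes time $t^{s+O(\delta)}$. Choosing $\delta$ small enough completes the proof. □

**Corollary 1** Assumption A holds if and only if there are no $\gamma>0$ and $s<1$ such that #SSP can be solved in time $O((nr)^s)$ for $n=r^\gamma$.

**Proof** One direction is Proposition 3, since $s$ may be increased.

For the other, suppose that the basic problem can be solved in time $t^sm^{O(1)}$ with $s<1$. Modulo $X^{c+1}$ we have $1/(1-X^w)=\prod_{2^iw\le c}(1+X^{2^iw})$. Thus (2) becomes a product of $O(n\log nr)$ binomials, at most $n$ of which have a minus sign. Multiply all exponents by $n+1$, add 1 to those with a minus sign, and use the results as weights in the basic problem.

Now $N(c)$ is the alternating sum over $\kappa=0,\dots,n$ of the numbers of subsets with sum $(n+1)c+\kappa$. Since we may assume $c\le nr$, this takes time $(nr)^s(n\log r)^{O(1)}$. For small $\gamma$ this is $O((nr)^{s'})$ with $s'<1$. □

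The lower bound also applies to an algorithm that returns the optimal value of (1) together with the number of distinct optimal solutions, because these determine $N(c)$.

Under Assumption A one also cannot find the weight of the $K$th best distinct solution in time $(nr)^{s}(\log K)^{O(1)}$ with $s<1$. That weight equals $c$ exactly when $N(c)\ge K$, so binary search on $K$ can replace the calls in the proof of Proposition 3.

## 4 0-1 Knapsack Problem

For KP a chain must end in a pair whose weight and profit have a large common divisor. Such pairs are too rare for the hashing in Proposition 2, so we start from a problem with more structure.

**Polynomial maximization (PM).** Given a multilinear polynomial $F$ in $v$ variables, of degree at most $v/\log^2v$ and with integer coefficients of absolute value at most $2^{v/\log v}$, find its maximum over $\{0,1\}^v$.

The input has length $2^{o(v)}$, so complete enumeration takes time $2^{v+o(v)}$.

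**Assumption B.** For no $s<1$ can PM be solved in time $O(2^{sv})$.

The refutations of SETH and related hypotheses that we know of concern fixed clause width, fixed degree or linear size [16, 17, 18]. A failure of Assumption B would go further. For a polynomial-size $\mathrm{ACC}^0$ circuit, one can construct in quasipolynomial time an integer polynomial $G$ whose value determines the output, with polylogarithmic degree and quasipolynomial coefficients [2, 14]. Maximizing $-(G-a)^2$ for each accepting value $a$ would then decide satisfiability of all such circuits in time $2^{sv+o(v)}$, for one fixed $s<1$.

The next proposition turns PM into a counting problem. Encoding assignments by residues modulo distinct primes is an idea of Plaisted [12].

**Proposition 4** Let $D\in\{1,2\}$. From an instance of PM we can compute, in time $2^{o(v)}$, an integer $Q=2^{v/D+o(v)}$ with all prime factors at most $4v^2$, and $m=2^{o(v)}$ vectors $y_j\in\{0,\dots,Q-1\}^D$ with labels $h_j\in\{0,1,2,3\}$, such that

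1. the coordinates of $y_j$ are multiples of a divisor $Q_j$ of $Q$, with $Q/Q_j=2^{o(v)}$;
2. $\max F$ can be computed in time $2^{o(v)}$ from the numbers $N(\kappa,h)$ of sets $S\subseteq\{1,\dots,m\}$ with $|S|=\kappa$, $\sum_{j\in S}h_j=h$ and $\sum_{j\in S}y_j\equiv0\pmod Q$.

**Proof** Put $b=\lceil2\log_2v\rceil$, and let $Q$ be the product of $\lceil v/(Db)\rceil$ distinct primes between $2^b$ and $2^{b+1}$. A point $\theta\in\mathbb Z_Q^D$ has one residue for each coordinate and each prime. Assign at most $b$ variables to each residue, and read their values from its last binary digits. By Chinese remaindering every assignment arises. Thus $F$ becomes a function $\Phi(\theta)$ with the same maximum.

Let $\omega=e^{2\pi i/Q}$. A monomial of $F$ depends only on $\theta$ modulo a divisor $Q'$ of $Q$ with $Q'\le2^{(b+1)v/\log^2v}=2^{o(v)}$. Its Fourier expansion therefore involves only the functions $\omega^{y\cdot\theta}$ for which $Q/Q'$ divides all coordinates of $y$. Adding over the monomials gives

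$$\Phi(\theta)=\sum_{y\in Y}\varphi_y\,\omega^{y\cdot\theta},$$

where every $y\in Y$ has property 1. Both $|Y|$ and $\sum|\varphi_y|$ are bounded by a known integer $L=2^{o(v)}$, and the $\varphi_y$ can be computed to the precision needed below in time $2^{o(v)}$.

Put $K=\lceil3\ln(2Q^D)\rceil$ and $\tau=1/(10KL)$. For each $y\in Y$ find a Gaussian integer $a+a'i$ within distance 1 of $K\varphi_y/\tau$. Create $|a|+|a'|$ copies of $y$, labelled so that their values $i^{h_j}$ add up to $a+a'i$. Then $m\le2KL/\tau+2L$, and for every $\theta$

$$\Big|\sum_j\tau\, i^{h_j}\omega^{y_j\cdot\theta}-K\Phi(\theta)\Big|\le\tau L .$$

Since $|\ln(1+z)-z|\le|z|^2$ for $|z|\le1/2$, it follows that

$$\prod_j\big(1+\tau\, i^{h_j}\omega^{y_j\cdot\theta}\big)=e^{K\Phi(\theta)+\Delta(\theta)},\qquad|\Delta(\theta)|\le\tau L+m\tau^2\le\tfrac12. \tag{6}$$

Summing the left side of (6) over all $\theta$ gives

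$$W=Q^D\sum_{\kappa,h}\tau^\kappa i^hN(\kappa,h).$$

The real part of $e^{\Delta(\theta)}$ lies between $1/2$ and $2$, so

$$\tfrac12e^{K\max F}\le\operatorname{Re}W\le2Q^De^{K\max F}.$$

Hence $(\ln\operatorname{Re}W)/K$ is within $1/3$ of the integer $\max F$. □

**Corollary 2** Assumption B implies Assumption A.

**Proof** Take $D=1$ and give item $j$ the weight $y_j+mQh_j+4m^2Q$. The weight of a subset determines its cardinality, its label sum and its sum of the $y_j$. Hence $N(\kappa,h)$ is the total number of subsets with one of the weights $aQ+mQh+4m^2Q\kappa$, where $0\le a<m$. An algorithm with time $t^sm^{O(1)}$ for the basic problem therefore solves PM in time $2^{sv+o(v)}$. □

**Proposition 5** Let $\gamma>0$ and $\gamma/(2+2\gamma)\le s<1$. If #KP can be solved in time $O((nr)^{2s})$ for $n=r^\gamma$, then PM can be solved in time $2^{sv+o(v)}$.

**Proof** Apply Proposition 4 with $D=2$, and write $y_j=(y_j',y_j'')$. Put $M=15m^2$ and $T_j=3j+4m^2h_j$, so that $T_j\le M$. Define

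$$Z_j=(y_j'+MQ,\ \ y_j''+T_jQ).$$

Let $(C',C'')$ be the sum of the $Z_j$ over a set $S$. We have $\sum_jy_j'<MQ$ and $\sum_j(y_j''+3jQ)<4m^2Q$. Therefore

$$|S|=\lfloor C'/(MQ)\rfloor,\qquad\sum_{j\in S}h_j=\lfloor C''/(4m^2Q)\rfloor .$$

Also, $\sum_{j\in S}y_j\equiv0$ exactly when $Q$ divides both $C'$ and $C''$. Write $X^{(a,a')}=X_1^aX_2^{a'}$. Each $N(\kappa,h)$ is then the sum of the absolute values of $m^{O(1)}$ specified coefficients of $\prod_j(1-X^{Z_j})$.

No two vectors $Z_j$ are parallel. Indeed, the slope of $Z_j$ lies strictly between $T_j/(M+1)$ and $(T_j+1)/M$. The $T_j$ differ pairwise by at least 3, and $(T+1)/M\le(T+3)/(M+1)$ for $T\le M$. So these ranges are disjoint.

By part 1 of Proposition 4 we can write $Z_j=Q_jf_j$, where $f_j$ is a positive integer vector with entries $2^{o(v)}$. Put $R=Q^{1/(1+\gamma)}$. Let $1=d_0,d_1,\dots,d_\ell$ be the partial products of the prime factors of $Q_j$, ending with the first that is at least $R$. For large $v$ we have $d_\ell<4v^2R<Q_j$. Put $d_{\ell+1}=Q_j$. For $i=0,\dots,\ell$ create $d_{i+1}/d_i-1$ items whose weight and profit are the coordinates of $d_if_j$.

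Items created for different $j$ are different, since their slopes differ. As in (3), the generating function of the distinct solutions is

$$\prod_j(1-X^{Z_j})\Big/\prod_j(1-X^{f_j}).$$

The denominator has degree $2^{o(v)}$ in each variable. Each count is at most $Q^m$, and so has $2^{o(v)}$ bits. Thus $2^{o(v)}$ calls to the assumed algorithm give all the numbers $N(\kappa,h)$.

The instance has at most $R^\gamma2^{o(v)}$ items, and its coefficients are at most $R\,2^{o(v)}$. It has size $(r^\gamma,r)$ for some $r=R\,2^{o(v)}$. Each call therefore takes time $Q^{2s}2^{o(v)}=2^{sv+o(v)}$. □

Taking $\gamma$ large gives the following.

**Corollary 3** Under Assumption B, #KP cannot be solved in time $O(n^{2-\varepsilon}r^C)$ for any constants $\varepsilon>0$ and $C$. In particular, the bound $O(nr^2)$ of [11] does not extend to counting distinct solutions.

## 5 Other generalizations

For MCSSP we use a different construction, which works even when the capacity is at most $r$. One instance of the basic problem is split into many instances with a smaller range, and each of these is placed in a class of its own. The contributions that mix different classes are then removed by taking a logarithm.

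The last step is a form of Newton's identities, carried out by polynomial interpolation in the manner of Valiant [13]. It is related to the recovery of homomorphism counts from subgraph counts by Curticapean, Dell and Marx [6].

**Proposition 6** Let $\gamma>0$ and $\gamma/(1+\gamma)\le s<1$. Suppose that #MCSSP with $c\le r$ can be solved in time $O((nr)^s)$ for $n=r^\gamma$. Then, for every $\varepsilon>0$, the basic problem can be solved in time $t^{s+\varepsilon}m^{O(1)}$.

**Proof** Append the number $-t$ to the instance, and let $y_1,\dots,y_m$ now denote the extended list. It has $N^*+1\le2^m$ subsets with sum zero. It suffices to find this number modulo each of the first $m$ primes larger than $m$. Fix such a prime $p$, and note that it is small.

*Splitting the instance.* Let $k=p^d-1$ be the least number of this form with $k\ge t^{\gamma/(1+\gamma)}$. Let $R$ be the least power of $p$ with $kR>mt$. Up to small factors, $k$ is at most $t^{\gamma/(1+\gamma)}$ and $R$ is at most $t^{1/(1+\gamma)}$. Since $k$ and $R$ are coprime, a subset sum is zero exactly when both divide it.

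Construct the field $\mathbb F$ with $p^d$ elements and a generator $\zeta$ of its multiplicative group. By random trials this takes expected time at most $kt^{O(\delta)}$. For $\alpha=0,\dots,k-1$ let

$$h_\alpha=\prod_j\big(1+z\,\zeta^{\alpha y_j}x^{y_j}\big)\in\mathbb F[z,x]/(x^R-1).$$

The sum $\sum_\alpha\zeta^{\alpha y}$ equals $k=-1$ if $k$ divides $y$, and is 0 otherwise. Hence, in $\mathbb F$,

$$N^*+1=-\sum_{\kappa=0}^m[z^\kappa x^0]\sum_\alpha h_\alpha. \tag{7}$$

Define the truncated logarithm

$$g_\alpha=\sum_{j=1}^m\sum_{i=1}^m\frac{(-1)^{i-1}}{i}\,\zeta^{\alpha iy_j}z^ix^{\,iy_j\bmod R}\in\mathbb F[z,x].$$

As $p>m$, we have $h_\alpha\equiv\sum_{\ell=0}^mg_\alpha^\ell/\ell!$ modulo $z^{m+1}$ and $x^R-1$. By (7) it is enough to find, for $1\le\ell\le m$, those coefficients of $\sum_\alpha g_\alpha^\ell$ whose exponent of $x$ is divisible by $R$.

*Forming the classes.* Write each coefficient of $g_\alpha$ as $\sum_{b<d}a_b\zeta^b$ with integers $0\le a_b<p$. Replace $\zeta$ by a variable $\xi$. Replace $a_b$ by $1+\chi+\dots+\chi^{a_b-1}$, where $\chi$ is another variable and the sum is empty for $a_b=0$. The result $G_\alpha$ has coefficients 0 and 1, and it has at most $m^2dp$ terms. Setting $\chi=1$ and $\xi=\zeta$ gives back $g_\alpha$.

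Put $M=mpd$ and substitute

$$(\chi,\xi,z,x)=(X,X^M,X^{M^2},X^{M^3}).$$

For $\ell\le m$, the degrees of $G_\alpha^\ell$ in $\chi$, $\xi$ and $z$ are below $M$. The substitution therefore keeps its monomials apart, and its degree in $X$ is below $U=mM^3R$. For each $\ell$ we need at most $mM^3$ of the integer coefficients $[X^e]\sum_\alpha G_\alpha^\ell$, which is a small number.

Let class $\alpha$ consist of the weight 0 and the weights $U+e$ for all terms $X^e$ of $G_\alpha$. Put $P=\prod_\alpha(1+X^UG_\alpha)$. If every class is repeated $\lambda$ times, the number of solutions with weight sum $c$ is $[X^c]P^\lambda$.

*Separating the classes.* Let $c=\ell U+e$ with $1\le\ell\le m$ and $0\le e<U$. Over the rationals,

$$P^\lambda=\exp(\lambda\ln P),\qquad\ln P=\sum_{i\ge1}\frac{(-1)^{i-1}}iX^{iU}\sum_\alpha G_\alpha^i .$$

Since $X^U$ divides $\ln P$, the count $[X^c]P^\lambda$ is a polynomial in $\lambda$ of degree at most $\ell$, without constant term. Its linear coefficient is $[X^c]\ln P$. In $\ln P$, the terms with $i<\ell$ have degree below $\ell U$, and the terms with $i>\ell$ are divisible by $X^{(\ell+1)U}$. Thus

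$$[X^c]\ln P=\frac{(-1)^{\ell-1}}{\ell}\,[X^e]\sum_\alpha G_\alpha^\ell .$$

The required coefficient is therefore found by interpolation from the counts for $\lambda=1,\dots,\ell$.

*Time.* Each instance has at most $mk(m^2dp+1)$ items, and all weights and capacities are below $(m+1)U$. So it has size $(r^\gamma,r)$ and capacity at most $r$, with $r$ as in (5). A solution uses at most $m$ nonzero weights, so each count has a small number of bits. Hence the number of calls is small, and the total time is $t^{s+O(\delta)}$. □

Under Assumption A, then, Bellman's bound $O(nc)$ is essentially optimal for #MCSSP. In particular, the $\tilde O(n+c)$ counting algorithm of Jin and Wu [10] has no multiple-choice version.

For BKP, take $\gamma=1$ in the proof of Proposition 5. The instance then has $2^{o(v)}$ item types, and its weights, profits and multiplicities are at most $r=2^{v/4+o(v)}$. Its distinct solutions are exactly the integer solutions of the corresponding BKP. We obtain:

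**Corollary 4** Under Assumption B, the solutions of BKP with given weight and profit sums cannot be counted in time $n^{O(1)}r^{4-\varepsilon}$ for any $\varepsilon>0$, where $n$ is the number of item types.

## 6 Conclusion

Table I compares the lower bounds with the running times of the balanced algorithms. Under the stated assumptions, the product $nr$ is the true cost of counting for both Subset-sum problems. For KP and BKP, counting is harder than the balanced bounds allow.

**Table I:** Optimization by balancing, compared with counting modulo a prime.

| Problem | Balancing [11] | Counting, upper bound | Counting, lower bound | Assumption |
|---|---|---|---|---|
| SSP, distinct solutions | $O(nr)$ | $\tilde O(nr)$ | $(nr)^{1-o(1)}$ | A |
| MCSSP | $O(nr)$ | $\tilde O(nr)$ | $(nr)^{1-o(1)}$ | A |
| KP, distinct solutions | $O(nr^2)$ | $\tilde O(n^2r^2)$ | $(nr)^{2-o(1)}$ | B |
| BKP with $r^{o(1)}$ types | $r^{3+o(1)}$ | $r^{4+o(1)}$ | $r^{4-o(1)}$ | B |

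All the lower bounds are conditional, and Corollary 1 shows that for SSP no weaker assumption would do. The chains in Sections 3 and 4 rely on equal items being interchangeable. We have not proved the bound $nr$ for counting the 0-1 vectors of an SSP with labelled items, and leave this case open.
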